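# Short Proofs for Group Facility Location and Dependent Maybecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayrapetyan, Swamy and Tardos gave approximation algorithms for two network design problems in which users share the cost of common information. We give short, self-contained proofs of both guarantees in their original setting of undirected graphs with nonnegative costs.

For *Group Facility Location*, we open facilities by the greedy rule of Mettu and Plaxton and then compute one minimum spanning tree per resource. Two elementary inequalities show that this is a 3-approximation algorithm, which improves on the original factor of 4. The same inequalities recover the factor of 4 relative to the linear programming relaxation.

For *Dependent Maybecast* with a $k$-level distribution tree, we sample the tree once and give each terminal a single next hop. One independence argument bounds the expected cost by $2(k+1)$ times the optimum.

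## 1 Introduction

We revisit the two central results of Hayrapetyan, Swamy & Tardos [8] on networks in which the cost of an edge depends on the set of users routed through it.

In *group facility location*, each client requests one resource, and the clients of a resource share a forest that joins them to open facilities. The problem contains both uncapacitated facility location and Steiner tree. Theorem 2.1 of [8] produces a solution costing at most 4 times the value of a feasible dual solution. The algorithm grows moats for all resources in a joint process, opens facilities tentatively, keeps an independent subset, prunes the forests, and reroutes the components left without a facility. Its analysis must relate the times at which components freeze to the times at which facilities open. Related models were studied by Poplawski & Rajaraman [11] and Barman & Chawla [2], but we know of no other proof of this theorem and no better ratio for this problem.

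In *dependent maybecast*, each terminal commits to a path to a root, and we pay only for the paths of a random set of active terminals. That set is generated by a tree of independent coins. The one-level case is the maybecast problem of Karger & Minkoff [9]. Theorem 3.1 of [8] gives a $2(k+1)$-approximation for $k$ levels. The algorithm draws a new sample at every node of the distribution tree, and the analysis compares consecutive stages through cost shares in contracted graphs. Gupta, Pál, Ravi & Sinha [7] use a closely related cost-sharing method for multistage stochastic problems.

**Our Results** We prove both guarantees with no additional assumptions, using simpler algorithms. The proofs use no result of [8]. They need only standard facts about minimum spanning trees (MSTs), tree doubling, and weak duality. We do not treat the stochastic Steiner tree problem or the other problems of [8].

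Section 2 gives a deterministic algorithm for group facility location whose cost is at most 3 times the optimum (Theorem 2.1) and at most 4 times the value of a feasible dual solution (Theorem 2.2). The cost of each facility is divided among the resources by a formula, before any forest is built. As a result there are no freezing times, no pruning and no rerouting. The factor of 3 needs no linear program.

The radii, the greedy rule and Lemma 2.1 come from the facility location algorithm of Mettu & Plaxton [10]. We add two observations. First, a whole resource can be treated as one client when the radii are computed. Second, the payments of a set of clients are controlled by the length and the two endpoints of any walk through them (Lemma 2.2). The idea of charging payments to well-separated facilities against a tour appears in Lemma 2.3 of [8]. Our dual solution consists of moats, as in [1, 4, 8], but they occur only in the analysis.

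Section 3 gives a randomized $2(k+1)$-approximation algorithm for dependent maybecast (Theorem 3.1) with one sample, no stages and no contraction. The length of a terminal's next hop and our bound on the probability of using it depend on disjoint sets of coins, so the expected cost factors. Designing a network from a sample follows [5, 6, 8]. Charging a terminal for its parent edge in an MST is Bird's rule [3], also used in [8]. For independent terminals, Shmoys & Talwar [12] similarly separate a terminal's own coin from the rest of the sample.

## 2 The Group Facility Location Problem

The input is an undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, a set $\mathcal F\subseteq V$ of facilities with opening costs $f_i\ge0$, and a nonempty set $\mathcal D_r\subseteq V$ of clients for each resource $r$. A solution opens some facilities and chooses, for each $r$, a forest joining every client of $\mathcal D_r$ to an open facility. It pays for the open facilities and for each forest separately. Let $OPT$ be the minimum cost.

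Components of $G$ can be handled separately, so we assume that $G$ is connected. We write $d$ for shortest-path distance, $d(v,X)=\min_{x\in X}d(v,x)$, and $a^+=\max(a,0)$.

Let $\mathcal S_r$ be the family of vertex sets that meet $\mathcal D_r$, and let $\delta(S)$ be the set of edges leaving $S$. The relaxation used in [8] is

$$\min\Big\{\sum_i f_iy_i+\sum_{e,r}c_ex_{e,r}\ :\ \sum_{e\in\delta(S)}x_{e,r}+\sum_{i\in S\cap\mathcal F}y_i\ge1\ \text{ for all } r,\ S\in\mathcal S_r;\quad x,y\ge0\Big\}.$$

Its dual maximizes the sum of variables $\theta_{r,S}\ge0$, $S\in\mathcal S_r$, subject to

$$\sum_{S:\,e\in\delta(S)}\theta_{r,S}\le c_e\quad\text{for all }e,r,\qquad\qquad\sum_{r,\,S:\,i\in S}\theta_{r,S}\le f_i\quad\text{for all }i.\tag{2.1}$$

These programs are needed only for Theorem 2.2.

**2.1 A Greedy Algorithm** The algorithm has three steps, each of which takes polynomial time.

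**Computing radii.** For each facility $i$, let $t_i\ge0$ be the least number with
$$\sum_r\big(t_i-d(i,\mathcal D_r)\big)^+=f_i .$$

**Opening facilities.** Scan the facilities in nondecreasing order of $t_i$. Open $i$ unless some facility within distance $2t_i$ of $i$ is already open. Let $F$ be the set of opened facilities.

**Connecting clients.** For each $r$, compute an MST of $\mathcal D_r\cup F$ under $d$, with $F$ merged into one vertex. Replace its edges by shortest paths in $G$, and take a spanning forest of their union.

**2.2 Analysis** We first write the cost of the solution as a sum over resources. Lemma 2.1 then bounds the cost of one client, and Lemma 2.2 bounds the payments made along a walk. Each of the two theorems follows by choosing suitable walks.

For a facility $i$, a vertex $v$ and a nonempty set $K\subseteq V$, define the *payments*
$$b_i(v)=\big(t_i-d(i,v)\big)^+,\qquad b_i(K)=\max_{v\in K}b_i(v),\qquad B(K)=\sum_{i\in F}b_i(K).$$
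We write $B(v)$ for $B(\{v\})$. The radii were chosen so that
$$f_i=\sum_r b_i(\mathcal D_r)\qquad\text{for every }i\in\mathcal F.\tag{2.2}$$

Let $mst(K)$ be the least $d$-length of a forest on $K\cup F$ that joins all of $K$ to $F$, and put
$$cost(K)=mst(K)+B(K).$$
By (2.2), the algorithm pays at most $\sum_r cost(\mathcal D_r)$. Both $mst$ and $B$ are subadditive under unions. We may therefore bound $cost(\mathcal D_r)$ by summing $cost(K)$ over the parts $K$ of any partition of $\mathcal D_r$.

The greedy rule ensures that
$$d(i,i')>2\max(t_i,t_{i'})\ge t_i+t_{i'}\qquad\text{for distinct }i,i'\in F.\tag{2.3}$$
In particular, each vertex $v$ has $b_i(v)>0$ for at most one $i\in F$. Finally, let
$$\alpha(v)=\min_{\ell\in\mathcal F}\ \max\big(t_\ell,\,d(\ell,v)\big).$$

LEMMA 2.1. *Every vertex $v$ satisfies $d(v,F)+B(v)\le3\alpha(v)$.*

*Proof.* Let $\ell$ attain $\alpha(v)$. By the greedy rule, some $i'\in F$, possibly $\ell$ itself, has $t_{i'}\le t_\ell$ and $d(\ell,i')\le2t_\ell$. Thus $d(v,i')\le3\alpha(v)$, which settles the case $B(v)=0$.

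Otherwise $b_i(v)>0$ for exactly one $i\in F$, and $d(v,F)+B(v)\le d(v,i)+b_i(v)=t_i$. If $i=i'$, then $t_i\le t_\ell\le\alpha(v)$. If $i\ne i'$, then (2.3) gives $2t_i<d(i,v)+d(v,i')\le t_i+3\alpha(v)$. ∎

A *walk* is a sequence of vertices. Its length is the sum of the distances between consecutive vertices.

LEMMA 2.2. *If a walk of length $L$ from $u$ to $v$ visits every vertex of $K$, then*
$$2B(K)\le L+B(u)+B(v).$$

*Proof.* We claim that any two vertices $x,y$ satisfy
$$\sum_{i\in F}|b_i(x)-b_i(y)|\le d(x,y).$$
If at most one term is nonzero, this follows from the triangle inequality. Otherwise there are exactly two nonzero terms, $b_i(x)$ and $b_{i'}(y)$ with $i\neq i'$. By (2.3), their sum is at most $d(i,i')-d(i,x)-d(i',y)\le d(x,y)$.

So the total variations of the functions $b_i$, $i\in F$, along the walk add up to at most $L$. Each $b_i$ starts at $b_i(u)$, takes the value $b_i(K)$, and ends at $b_i(v)$. Its variation is therefore at least $2b_i(K)-b_i(u)-b_i(v)$. Summing over $i\in F$ proves the lemma. ∎

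THEOREM 2.1. *The greedy algorithm finds a solution of cost at most $3\cdot OPT$.*

*Proof.* Fix an optimal solution and a resource $r$. Let $T$ be a component of the optimal forest for $r$, possibly a single vertex, that contains a nonempty set $K$ of clients of $\mathcal D_r$. Let $\ell$ be a facility in $T$ that the optimal solution opens.

Doubling $T$ and shortcutting gives a closed walk $\ell,u,\dots,v,\ell$ of length at most $2c(T)$, where $u,\dots,v$ lists $K$. If $L$ is the length of the part from $u$ to $v$, then
$$d(\ell,u)+L+d(\ell,v)\le2c(T).$$
Joining the better endpoint of this part to $F$ shows that $mst(K)\le L+\frac12\big(d(u,F)+d(v,F)\big)$. Adding the bound on $B(K)$ from Lemma 2.2, and applying Lemma 2.1 at $u$ and $v$, we get
$$cost(K)\le\tfrac32\big(L+\alpha(u)+\alpha(v)\big).$$
Now $\alpha(u)\le\max(t_\ell,d(\ell,u))=d(\ell,u)+b_\ell(u)\le d(\ell,u)+b_\ell(\mathcal D_r)$, and likewise for $v$. Hence
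$$cost(K)\le3\big(c(T)+b_\ell(\mathcal D_r)\big).$$

Sum this over all $r$ and $T$. For a fixed $r$, different components contain different facilities $\ell$. By (2.2), the terms $b_\ell(\mathcal D_r)$ therefore add up to at most the opening cost of the optimal solution. The terms $c(T)$ add up to at most its connection cost. ∎

**Comparing with the relaxation.** The theorem of [8] also bounds the integrality gap, and we now recover that bound. Let $H_r$ be the complete graph on $\mathcal D_r$ and one new vertex $*$. Give each edge $jj'$ between clients the weight $d(j,j')/2$, and give the edge from $j$ to $*$ the weight $\alpha(j)$. Let $w_r$ be the weight of an MST of $H_r$.

LEMMA 2.3. *There is a feasible dual solution of value $\sum_r w_r$.*

*Proof.* Fix $r$. For $\tau\ge0$, consider the subgraph of $H_r$ formed by the edges of weight at most $\tau$. Each component $K$ that does not contain $*$ has a *$\tau$-moat* $\{v\in V:d(v,K)\le\tau\}$.

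If $v$ lies in the $\tau$-moat of $K$, then every client of $\mathcal D_r$ within $\tau$ of $v$ is within $2\tau$ of $K$, and so belongs to $K$. Thus $v$ lies in at most one $\tau$-moat, and it lies in none when $\tau<d(v,\mathcal D_r)$.

Let $\theta_{r,S}$ be the measure of the set of $\tau$ for which $S$ is a $\tau$-moat. By Kruskal's algorithm, the number of $\tau$-moats equals the number of MST edges heavier than $\tau$. Integrating over $\tau$ gives $\sum_S\theta_{r,S}=w_r$. It remains to check (2.1).

Suppose that facility $i$ lies in the $\tau$-moat of $K$, and choose $j\in K$ with $d(i,j)\le\tau$. Since $*\notin K$, we have $\tau<\alpha(j)\le\max(t_i,\tau)$. So $d(i,\mathcal D_r)\le\tau<t_i$, and resource $r$ contributes at most $b_i(\mathcal D_r)$ to the constraint of $i$. By (2.2), that constraint holds.

Now let $e=uv$ be an edge of $G$. Let $j_u,j_v\in\mathcal D_r$ be clients nearest to $u$ and $v$, at distances $a_u$ and $a_v$. Put $m=(a_u+c_e+a_v)/2$, and note that $m\ge\max(a_u,a_v)$ because $|a_u-a_v|\le c_e$. For $\tau\ge m$, the clients $j_u$ and $j_v$ lie in one component, so a $\tau$-moat containing either end of $e$ contains both. Hence the moats that $e$ leaves contribute at most $(m-a_u)+(m-a_v)=c_e$. ∎

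THEOREM 2.2. *The greedy algorithm finds a solution of cost at most $4\sum_{r,S}\theta_{r,S}$ for a feasible dual solution $\theta$. In particular, its cost is at most 4 times the optimum of the relaxation.*

*Proof.* Deleting $*$ from the MST of $H_r$ splits $\mathcal D_r$ into trees. Consider one of them, with vertex set $K$ and $d$-length $L$, and let $j\in K$ be the neighbor of $*$. This tree and its edge to $*$ contribute $L/2+\alpha(j)$ to $w_r$.

We have $mst(K)\le L+d(j,F)$. Lemma 2.2, applied to the walk around the tree from $j$ back to $j$, gives $B(K)\le L+B(j)$. So by Lemma 2.1,
$$cost(K)\le2L+3\alpha(j)\le4\big(L/2+\alpha(j)\big).$$
Summing over the trees gives $cost(\mathcal D_r)\le4w_r$. Lemma 2.3 and weak duality complete the proof. ∎

## 3 The Dependent Maybecast Problem

The input is an undirected graph with nonnegative edge costs $c$, a root $z$, and a set $\mathcal D$ of terminals other than $z$. As in [8], we may pass to the metric closure of the graph.

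The input also contains a *distribution tree* $\Gamma$ with root $\sigma$ and leaf set $\mathcal D$. It has $k$ levels below $\sigma$, so every leaf has depth at most $k$. Each edge $e$ of $\Gamma$ has an independent coin that turns it *on* with probability $p_e$. A node $\rho$ of $\Gamma$ is *active* if the whole path from $\sigma$ to $\rho$ is on. Let $q_\rho$ be the probability of this event. Every node counts as its own ancestor.

A solution fixes a path $P_t$ from each terminal $t$ to $z$. Its cost is the expected length of the union of the paths of the active terminals. Let $OPT$ be the minimum cost.

**3.1 The Algorithm** For $X\subseteq\mathcal D$, let $M(X)$ be an MST of $X\cup\{z\}$, rooted at $z$. Ties are broken by a fixed rule, so $M(X)$ depends only on $X$.

Flip every coin of $\Gamma$ once. For each terminal $t$, let $A_t$ be the set of terminals that would be active if the path from $\sigma$ to $t$ were switched on and all other coins were left unchanged. Then $t\in A_t$, and we let $next(t)$ be the parent of $t$ in $M(A_t)$. The path $P_t$ is
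$$t,\ next(t),\ next(next(t)),\ \dots$$

**3.2 Analysis** For a node $\rho$ of $\Gamma$, let $top(\rho)$ be the highest node reached from $\rho$ by climbing edges that are on in the algorithm's sample. Lemma 3.1 shows that the solution is feasible and that the hop out of a terminal $s$ is used only by terminals below $top(s)$. The theorem then follows by taking expectations.

LEMMA 3.1. *Each $P_t$ is a path ending at $z$. For every terminal $s$ on $P_t$, the node $top(s)$ is an ancestor of $t$.*

*Proof.* Consider a hop from a terminal $u$ to a terminal $v=next(u)$, and let $\rho$ be their lowest common ancestor in $\Gamma$. We have $v\in A_u$, and the edges from $\rho$ down to $v$ are not on the path from $\sigma$ to $u$. These edges are therefore on in the sample. So $top(v)=top(\rho)$, which is an ancestor of $top(u)$.

If $top(v)=top(u)$, then $A_v=A_u$, since both sets arise by switching on the path from $\sigma$ to this common node.

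Thus $top$ can only move upward along $P_t$, and while it stays fixed, $P_t$ climbs a single rooted tree. No vertex repeats, and both assertions follow. ∎

THEOREM 3.1. *For a $k$-level distribution tree, the algorithm finds a solution of expected cost at most $2(k+1)\cdot OPT$.*

*Proof.* Let $\lambda_t$ be the length of the hop from $t$ to $next(t)$. Fix the sample, and evaluate the solution on fresh coins. By Lemma 3.1, this hop is used only if $top(t)$ is active. So the solution costs at most $\sum_t q_{top(t)}\lambda_t$.

We now average over the sample. The event $top(t)=\rho$ requires the path from $\rho$ to $t$ to be on, so $q_\rho\Pr[top(t)=\rho]\le q_t$. Since $t$ has at most $k+1$ ancestors,
$$\mathrm E\big[q_{top(t)}\big]\le(k+1)\,q_t .$$

Let $A$ be the set of terminals active in the sample. Both $top(t)$ and the event $t\in A$ depend only on the coins along the path from $\sigma$ to $t$. The length $\lambda_t$ depends only on the other coins. By independence,
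$$\mathrm E\Big[\sum_t q_{top(t)}\lambda_t\Big]\le(k+1)\sum_t q_t\,\mathrm E[\lambda_t]=(k+1)\,\mathrm E\Big[\sum_{t\in A}\lambda_t\Big]=(k+1)\,\mathrm E\big[c(M(A))\big].$$
The last equality holds because $A_t=A$ for every $t\in A$.

The optimal paths of the terminals in $A$ connect $A\cup\{z\}$. By doubling and shortcutting, $M(A)$ costs at most twice their union. Hence $\mathrm E[c(M(A))]\le2\cdot OPT$. ∎

**The original algorithm.** A direct comparison with $M(A)$ also proves the bound for the algorithm of [8]. That algorithm draws an independent sample $D_\rho$ of terminals from the subtree at each node $\rho$ of $\Gamma$. It joins $D_\rho$ to $z$ by an MST $T_\rho$, after contracting the trees built for the proper ancestors of $\rho$. Only terminals below $\rho$ use $T_\rho$, so the solution costs at most $\sum_\rho q_\rho c(T_\rho)$.

Fix $\rho$ with $q_\rho>0$, and assemble one outcome of the coins as follows. Switch on the path from $\sigma$ to $\rho$. Below $\rho$, use the coins drawn for $\rho$. On each branch leaving the path at a proper ancestor of $\rho$, use the coins drawn for that ancestor.

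The resulting set $A'$ of active terminals is distributed as $A$ conditioned on $\rho$ being active. Its part below $\rho$ is $D_\rho$, and the rest of it has been contracted into $z$. So $T_\rho$ costs no more than the parent edges of $D_\rho$ in $M(A')$, which gives
$$q_\rho\,\mathrm E[c(T_\rho)]\le\mathrm E\Big[\sum_{t\in A\text{ below }\rho}\lambda_t\Big].$$
Summing over $\rho$ counts each terminal at most $k+1$ times, and again yields $2(k+1)\cdot OPT$.
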